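# KARUSH–KUHN–TUCKER CONDITIONS FOR NONSMOOTH PROGRAMMING PROBLEMS WITH LOSS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier rule is proved for Banach space problems with a differentiable plus lower semicontinuous convex cost, convex constraints, and a continuously Gâteaux differentiable equality constraint whose linearization need not have closed range. The regular point condition is replaced by tame estimates of order $s$, imposed at smooth points near the minimizer. The linearized constraints have to be solvable only modulo a compact set, with a loss of $\ell$ derivatives in the right-hand side and of $d$ derivatives in the base point. If $\sqrt s\ge\sqrt d+\sqrt\ell$, then nontrivial multipliers exist for which the optimality condition holds for all admissible variations of regularity $s$. A density condition at the minimizer makes them normal. The bound on $s$ is sharp. The rule is applied to $C^6$ minimizers of a constrained $L^1$-control problem for the inviscid Burgers equation, under a geometric control condition.

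**Key words.** KKT conditions, nonsmooth optimization, loss of derivatives, tame estimates

**AMS subject classifications.** 49K27, 90C46, 90C48, 47J07

## 1. Introduction.

This paper is concerned with necessary optimality conditions for

$$
\text{(P)}\qquad\begin{cases}\min\ F_0(y)+F_1(y)\\ \text{subject to } G_1(y)=0,\quad G_2(y)\le0,\quad y\in\mathcal C.\end{cases}
$$

Here $X,Y,Z$ are real Banach spaces, $F_0$ and $G_1:X\to Y$ are differentiable, and $F_1$, $G_2:X\to Z$, and $\mathcal C\subset X$ are convex. The relation $z\le z'$ means that $z-z'$ belongs to a closed convex cone $K\subset Z$. For a local minimizer $y^*$ and a set $\mathcal A\subset\mathcal C$ we write

$$
\mathcal M(y,\mathcal A)=\{(G_1'(y)(v-y^*),\,G_2(v)-k):v\in\mathcal A,\ k\in K\}.
$$

Ito and Kunisch [IK, Theorem 3.3] obtain normal multipliers if $F_0$ and $G_1$ are $C^1$, the duals $Y^*,Z^*$ are strictly convex, and

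$$
0\in\operatorname{int}\mathcal M(y^*,\mathcal C\cap\operatorname{dom}F_1).\tag{1.1}
$$

This condition asks that solving the linearized equation regain all the derivatives which $G_1$ consumes. For hyperbolic equations this typically fails.

The same restriction is present in the conditions of Robinson [R] and Zowe and Kurcyusz [ZK], and in the theory for Gâteaux differentiable data in [JS]. Finite codimensionality conditions, see [LY] and the recent work of Liu, Lü, Zhang, and Zhang [LLZZ], dispense with surjectivity, and so does the rank condition in [B]. For a pure equality constraint they still require a closed range. Nonclosed ranges can be treated if the passage to the linearized problem is granted by a Guignard-type assumption, as in [T]. When derivatives are lost, justifying this passage is the main difficulty.

Our main result, Theorem 3.1, places $X$ and $Y$ in scales $(X_a)$ and $(Y_a)$. It replaces (1.1) by tame estimates of order $s$ at smooth points near $y^*$. The linearized constraints have to be solvable only modulo a compact set, and the solutions may lose $\ell$ derivatives with respect to the right-hand side and $d$ with respect to the base point. Provided that

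$$
\sqrt s\ge\sqrt d+\sqrt\ell,\tag{1.2}
$$

we obtain a nontrivial multiplier in $\mathbb R\times Y_\ell^*\times Z^*$, with variations taken in $X_s$. Normality follows from a density condition at $y^*$ alone. Neither (1.2) nor the space $Y_\ell^*$ can be improved. For constant scales the theorem yields the multiplier theorems of [IK], with $F_1$ lower semicontinuous, in arbitrary Banach spaces.

The approach combines a Nash–Moser iteration [Ham] with a fixed point argument. The dyadic treatment of residuals is in the spirit of [Ho, BH]. Replacing Newton steps by Ekeland's variational principle is an idea of Ekeland [E2] and Ekeland and Séré [ES1, ES2]; set-valued versions of [E2] are given in [HT, IZ]. The surjection theorem of [ES2] needs tame estimates up to a sufficiently large order. That of [ES1] assumes Galerkin inverses with a single loss, and an order exceeding four times this loss, which may be compared with (1.2) for $d=\ell$. Both concern unconstrained equations with right invertible derivative. In (P) the derivative need not be right invertible, and smoothing an iterate may move it out of $\mathcal C$ or make $F_1$ infinite. We assume no compatibility between the smoothing operators and the convex data. We are not aware of an earlier multiplier rule for this situation.

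Section 2 constructs solutions of an equation under a convex constraint. The multiplier rule is proved in section 3, and section 4 shows that it is sharp. Section 5 treats a control problem for which (1.1) fails, even modulo compact sets. There the tame estimates require additional smoothness of the minimizer, which we assume.

## 2. Equations with loss of derivatives.

Let $d,\ell,s>0$. Indices of spaces range over $\{0,d,\ell,s,s+d,s+\ell\}$.

DEFINITION 2.1. *A scale is a family of Banach spaces $(V_a,|\cdot|_a)$, with linear operators $S_\theta:V_0\to\bigcap_aV_a$, $\theta\ge1$, and a constant $c$, such that for $a\le b$ we have $V_b\subset V_a$, $|\cdot|_a\le|\cdot|_b$, and*

$$
|S_\theta x|_b\le c\,\theta^{b-a}|x|_a\quad(x\in V_a),\qquad |x-S_\theta x|_a\le c\,\theta^{a-b}|x|_b\quad(x\in V_b).\tag{2.1}
$$

Examples are the spaces $C^a$, with integer $a$, on a compact manifold with boundary [Ham], and the *constant scale* $V_a=V_0$, $S_\theta=I$. Products of scales carry the maximum norm.

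In this section we assume (1.2) and set

$$
p=1+\sqrt{\ell/d},\qquad\alpha=pd,\qquad\gamma=s-\alpha-\ell,\qquad\sigma_j=2^j.
$$

Then $\alpha>d$, $\gamma\ge\sqrt{d\ell}>0$, and

$$
p\gamma-(s-\alpha)=(p-1)\big(s-(\sqrt d+\sqrt\ell)^2\big)\ge0.\tag{2.2}
$$

Let $(V_a)$ and $(W_a)$ be scales. For $w\in W_0$ let $[w]\in[0,\infty]$ be the infimum of all $R$ such that $w$ lies in the $W_0$-closure of $\{|\cdot|_s\le R\}$. This functional is sublinear and lower semicontinuous on $W_0$, and $[w]\le|w|_s$. We consider a mapping $G$ and a set $D$ which, for some $\delta,\rho,M>0$, satisfy

$$
\text{(H1)}\quad\begin{cases}
D\subset V_0\text{ is closed, convex, and bounded, and }0\in D;\\
G\text{ maps an open neighborhood of }\{|y|_0\le\delta\}\subset V_0\text{ to }W_0,\\
\quad\text{is continuous and Gâteaux differentiable, and }G(0)=0;\\
\text{(2.3) and (2.4) hold for all }y\in U:=\{y\in V_{s+d}:|y|_d\le\delta\}.
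\end{cases}
$$

The first of the two conditions is

$$
|G'(y)h|_0\le M|h|_0,\qquad[G'(y)h]\le M(|h|_s+|y|_{s+d}|h|_0)\qquad(h\in V_s).\tag{2.3}
$$

The second is that for all $r\in W_{s+\ell}$ with $|r|_\ell\le\rho$,

$$
r\in\operatorname{cl}_{W_0}\{G'(y)v:v\in D\cap V_s,\ |v|_s\le M(1+|r|_{s+\ell}+|y|_{s+d})\}.\tag{2.4}
$$

We may take $\rho\le1$. In this section $c$ denotes constants depending only on $d,\ell,s,\delta,\rho,M$, the scales, and the bound for $D$.

Residuals will be measured as follows. Put $\Delta_0=S_1$ and $\Delta_k=S_{\sigma_k}-S_{\sigma_{k-1}}$ for $k\ge1$. For $r\in W_{s+\ell}$ and $w\in W_0$ define

$$
N_k(r)=\sigma_k^\alpha\max(|r|_\ell,\ \sigma_k^{-s}|r|_{s+\ell}),\qquad\|w\|=\sup_{k\ge0}\sigma_k^{\gamma/2}N_k(\Delta_kw),
$$

$$
\Lambda_j(w)=\inf\Big\{\sum_{k\ge j}N_k(r_k):r_k\in W_{s+\ell},\ w=\sum_{k\ge j}r_k\text{ in }W_0\Big\}.
$$

Each $\Lambda_j$ is sublinear, possibly infinite, and $|w|_0\le\sigma_j^{-\alpha}\Lambda_j(w)$.

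LEMMA 2.1. *Let $[w]<\infty$ and $\vartheta=\gamma/(2s)$. Then*

$$
\Lambda_j(w)\le c\,\theta^{-\gamma}(\theta^s|w|_0+[w])\quad\text{for }\theta\ge\sigma_j,\tag{2.5}
$$

$$
\Lambda_0(w)\le c\|w\|,\qquad\|w\|\le c\,|w|_0^\vartheta[w]^{1-\vartheta}.\tag{2.6}
$$

*In particular, $\|\cdot\|$ is a norm on $W_s$.*

*Proof.* By (2.1) and $\alpha+\ell=s-\gamma$,

$$
N_k(S_\theta w)\le c\,\sigma_k^{s-\gamma}|w|_0\ \ (\theta\le\sigma_k),\qquad N_k(\Delta_kw)\le c\,\sigma_k^{-\gamma}[w],\qquad|w-S_{\sigma_k}w|_0\le c\,\sigma_k^{-s}[w].
$$

The last two estimates are first obtained for $w\in W_s$, with $|w|_s$ on the right. They pass to $W_0$-limits because $S_\theta\in\mathcal L(W_0,W_{s+\ell})$.

For (2.5), choose $i\ge j$ with $\sigma_i\le\theta<\sigma_{i+1}$ and use $w=S_{\sigma_i}w+\sum_{k>i}\Delta_kw$. The decomposition $w=\sum_k\Delta_kw$ gives the first part of (2.6). The second follows from

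$$
N_k(\Delta_kw)\le c\,\sigma_k^{-\gamma}(\sigma_k^s|w|_0)^\vartheta[w]^{1-\vartheta}.\qquad∎
$$

The next lemma is a multidirectional mean value inequality of the type introduced in [CL].

LEMMA 2.2. *Let $B$ be a closed, bounded, convex subset of a Banach space, with $0\in B$. Let $\Phi$ be continuous and Gâteaux differentiable near $B$, with values in a Banach space. Let $r$ be an element of that space and $\eta>0$. If for each $u\in B$ there is $v\in B$ with $|\Phi'(u)v+r|\le\eta$, then $|\Phi(u)-\Phi(0)+r|\le2\eta$ for some $u\in B$.*

*Proof.* On the closed set $\Gamma=\{(t,u):0\le t\le1,\ u\in tB\}$ the function

$$
\psi(t,u)=|\Phi(u)-\Phi(0)+tr|-2\eta t
$$

is continuous and bounded below. Fix $\varepsilon>0$ with $\varepsilon(1+\sup_B|v|)<\eta$. Ekeland's principle [E1] provides $(t,u)\in\Gamma$ with $\psi(t,u)\le\psi(0,0)=0$ and

$$
\psi(t',u')\ge\psi(t,u)-\varepsilon(|t'-t|+|u'-u|)\quad\text{on }\Gamma.
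$$

Suppose that $t<1$, and take $v$ as in the hypothesis. For small $\tau>0$ we have $(t+\tau,u+\tau v)\in\Gamma$ and

$$
\psi(t+\tau,u+\tau v)\le\psi(t,u)-\eta\tau+o(\tau),
$$

which contradicts the choice of $\varepsilon$. Thus $t=1$, and $\psi(1,u)\le0$ is the assertion. ∎

The iteration uses two sequences. The points $x_j$ are built from elements of $D$ and retain the convex constraint. The mapping $G$ is evaluated only at their smoothed versions $y_j$. Given $\kappa\ge2$, $x_j\in V_s$, and $r_j\in W_{s+\ell}$, we write

$$
\tau_j=\kappa\sigma_j^p,\quad y_j=S_{\tau_j}x_j,\quad b_j=\sigma_j^{\alpha-s}|x_j|_s,\quad m_j=N_j(r_j),\quad\lambda_j=\frac{m_j}{\rho\sigma_j^\alpha},\quad\omega=2^{\alpha-s}<1.
$$

LEMMA 2.3. *Assume* (1.2) *and* (H1). *There is $c_1\ge1$, independent of $\kappa$ and $j$, with the following property. If*

$$
c_1\kappa^d(b_j+m_j+|x_j|_d)\le1,\tag{2.7}
$$

*then there is $v_j\in D\cap V_s$ such that, for $x_{j+1}=x_j+\lambda_jv_j$, we have $y_j,y_{j+1}\in U$ and*

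$$
|x_{j+1}-x_j|_d\le c_1m_j,\qquad b_{j+1}\le\omega b_j+c_1m_j,\tag{2.8}
$$

$$
\Lambda_{j+1}\big(G(y_{j+1})-G(y_j)+r_j\big)\le c_1\kappa^{-\gamma}(b_j+m_j).\tag{2.9}
$$

*Proof.* Abbreviate $\sigma=\sigma_j$ and $\tau=\tau_j$, and introduce the convex sets

$$
B=\{v\in D\cap V_s:|v|_s\le3M\sigma^s\},\qquad U_j=\{y\in U:|y|_{s+d}\le\sigma^s\}.
$$

For $v\in B$, the splitting $v=S_\sigma v+(v-S_\sigma v)$ gives $|v|_d\le c\sigma^d$. Hence $x=x_j+\lambda_jv$ satisfies

$$
|x-x_j|_d\le cm_j,\qquad|x|_s\le\sigma^{s-\alpha}(b_j+cm_j).\tag{2.10}
$$

Thus (2.8) holds for any $v_j\in B$. Since $\tau^d=\kappa^d\sigma^\alpha$, we also have, for $\theta\in\{\tau_j,\tau_{j+1}\}$,

$$
|S_\theta x|_d\le c(|x_j|_d+m_j),\qquad|S_\theta x|_{s+d}\le c\,\kappa^d\sigma^s(b_j+m_j).
$$

If $c_1$ is large, (2.7) therefore implies $S_\theta x\in U_j$.

For $y,y'\in U_j$, the mean value theorem places $G(y')-G(y)$ in the closed convex hull in $W_0$ of the vectors $G'(\xi)(y'-y)$, $\xi\in[y,y']$. By (2.3),

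$$
|G(y')-G(y)|_0\le M|y'-y|_0,\qquad[G(y')-G(y)]\le M(|y'-y|_s+\sigma^s|y'-y|_0).\tag{2.11}
$$

Define $\Phi(u)=G(S_\tau(x_j+\lambda_ju))$ on a neighborhood of $B$ in $V_s$. We claim that for some $v_j\in B$ the vector $w=\Phi(v_j)-\Phi(0)+r_j$ satisfies

$$
\tau^s|w|_0+[w]\le c\,\sigma^{s-\alpha}m_j.\tag{2.12}
$$

If $m_j=0$, take $v_j=0$. Otherwise $r=-r_j/\lambda_j$ satisfies $|r|_\ell\le\rho$ and $|r|_{s+\ell}\le\sigma^s$. Let $u\in B$ and $y=S_\tau(x_j+\lambda_ju)\in U_j$. By (2.4) there is $v\in B$ with $|G'(y)v-r|_0\le(\sigma/\tau)^s$. Consequently

$$
|\Phi'(u)v+r_j|_0\le\lambda_j\big((\sigma/\tau)^s+M|S_\tau v-v|_0\big)\le c\lambda_j(\sigma/\tau)^s.
$$

Lemma 2.2 yields $v_j\in B$ with $\tau^s|w|_0\le c\lambda_j\sigma^s$. Moreover, (2.11) and $|r_j|_s\le\lambda_j\sigma^s$ give $[w]\le c\lambda_j\sigma^s$. This proves (2.12).

It remains to change the smoothing parameter. By (2.1), the vector $z=y_{j+1}-S_\tau x_{j+1}$ satisfies $\tau^s|z|_0+|z|_s\le c|x_{j+1}|_s$. For $w'=G(y_{j+1})-G(S_\tau x_{j+1})$, estimates (2.10), (2.11) and $\sigma\le\tau$ give

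$$
\tau^s|w'|_0+[w']\le c\,\sigma^{s-\alpha}(b_j+m_j).
$$

The vector in (2.9) is $w+w'$. We apply (2.5) to it with $\theta=\tau\ge\sigma_{j+1}$. Since $\tau^{-\gamma}\sigma^{s-\alpha}\le\kappa^{-\gamma}$ by (2.2), we obtain (2.9). ∎

THEOREM 2.1. *Assume* (1.2) *and* (H1). *There is $c_*>0$ such that, if $h\in V_s$ and $\beta>c_*\|G'(0)h\|$, then for every sufficiently small $t>0$ there exists $v\in D$ with*

$$
G(t(h+\beta v))=0.
$$

*Proof.* Let $A=G'(0)$. We may assume $h\ne0$. By (2.6) we can fix $c_*$ such that $4\Lambda_0(w)/\rho\le c_*\|w\|$ whenever $[w]<\infty$. Choose $\varepsilon\in(0,1/(4c_1)]$ with

$$
\frac4\rho\big(\Lambda_0(Ah)+2\varepsilon|h|_s\big)\le\beta.
$$

Set $x_0=th$, and write $a_j=\Lambda_j(G(y_j))$ and $e_j=a_j+\varepsilon b_j$.

For fixed $\kappa$, the vector $w_t=G(tS_\kappa h)/t-Ah$ tends to $A(S_\kappa h-h)$ in $W_0$ as $t\to0^+$. Together with (2.11) on $U_0$, this shows that $\kappa^s|w_t|_0+[w_t]\le c|h|_s$ for small $t$. By (2.5), $\Lambda_0(w_t)\le c\kappa^{-\gamma}|h|_s$. We fix $\kappa$ so large that this bound is at most $\varepsilon|h|_s$ and that $c_1\kappa^{-\gamma}\le(1-\omega)\varepsilon$. Then, for small $t$,

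$$
0<e_0\le\rho\beta t/4.\tag{2.13}
$$

We construct the $x_j$ by Lemma 2.3 in such a way that

$$
e_j+\frac12\sum_{i<j}m_i\le(2-2^{-j})e_0.\tag{2.14}
$$

Suppose that this has been done up to the index $j$. By the definition of $\Lambda_j$ there is $r_j\in W_{s+\ell}$ with

$$
m_j+\Lambda_{j+1}(G(y_j)-r_j)\le a_j+2^{-j-1}e_0.
$$

From (2.14) and (2.8) we have

$$
m_j\le2e_0,\qquad b_j\le2e_0/\varepsilon,\qquad|x_j|_d\le e_0/\varepsilon+4c_1e_0.
$$

By (2.13), condition (2.7) holds for all $t$ below a bound independent of $j$. Lemma 2.3 then provides $x_{j+1}$ with

$$
\begin{aligned}
e_{j+1}&\le a_j+2^{-j-1}e_0-m_j+c_1\kappa^{-\gamma}(b_j+m_j)+\varepsilon\omega b_j+\varepsilon c_1m_j\\
&\le e_j+2^{-j-1}e_0-\tfrac12m_j.
\end{aligned}
$$

This completes the induction.

Now $\sum_j\lambda_j\le4e_0/\rho\le\beta t$. Since $D$ is closed, bounded, and convex and contains $0$, the series $(\beta t)^{-1}\sum_j\lambda_jv_j$ converges in $V_0$ to some $v\in D$, and $x_j\to t(h+\beta v)$. Finally,

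$$
|y_j-x_j|_0\le c\,\sigma_j^{-\alpha}b_j\to0,\qquad|G(y_j)|_0\le\sigma_j^{-\alpha}a_j\to0.
$$

As $|y_j|_0\le\delta$, the assertion follows from the continuity of $G$. ∎

Continuous dependence on a parameter is obtained by applying Theorem 2.1 in spaces of continuous functions. For continuous right inverses on compact sets in the absence of a loss, compare [HZ].

LEMMA 2.4. *Assume* (H1), *let $(y,h)\mapsto G'(y)h$ be continuous for the norms of $V_0$ and $W_0$, and let $P$ be a compact metric space. Then the operator $y\mapsto G\circ y$ and the set $C(P;D)$ satisfy* (H1) *for the scales $C(P;V_a)$ and $C(P;W_a)$, with pointwise smoothing. Moreover, $\|w\|=\sup_{q\in P}\|w(q)\|$ for $w\in C(P;W_0)$.*

*Proof.* The last identity is an exchange of suprema. Continuity of the operator follows from compactness of $P$. Its difference quotients are $\int_0^1G'(y(q)+t\tau h(q))h(q)\,d\tau$, and these converge uniformly in $q$ as $t\to0$. Hence it is Gâteaux differentiable, with pointwise derivative.

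Let $y$ and $r$ be functions as in (2.4), and let $\eta>0$. For each $q$ choose $v_q\in D\cap V_s$ obeying the bound in (2.4) and $|G'(y(q))v_q-r(q)|_0<\eta$. With $v_q$ fixed, this inequality persists near $q$. A finite subordinate partition of unity gives $v=\sum_i\phi_iv_{q_i}\in C(P;V_s)$, with values in $D$, with the required bound, and with error at most $\eta$. This proves (2.4).

The same patching shows that $[w]\le\sup_q[w(q)]$ for $w\in C(P;W_0)$, which gives (2.3). ∎

## 3. Nonclosed range case.

We return to (P). Let $(X_a)$ and $(Y_a)$ be scales with $X_0=X$ and $Y_0=Y$, and let $y^*$ be a local minimizer with respect to the norm of $X$. The data are assumed to satisfy

$$
\text{(H2)}\quad\begin{cases}
F_0:X\to\mathbb R\text{ is Fréchet differentiable at }y^*;\\
F_1:X\to\mathbb R\cup\{\infty\}\text{ is convex, lower semicontinuous, and finite at }y^*;\\
G_1\text{ is Gâteaux differentiable near }y^*,\text{ and }y\mapsto G_1'(y)h\\
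\quad\text{is continuous there for each }h\in X;\\
G_2\text{ is continuous and convex with respect to }K;\\
\mathcal C\text{ is closed and convex.}
\end{cases}
$$

By the uniform boundedness principle, $G_1'$ is locally bounded. Hence, near $y^*$, the mapping $G_1$ is Lipschitz continuous and $G_1'(y)h$ is jointly continuous.

Let $\mathcal C_s=\{y\in\mathcal C\cap\operatorname{dom}F_1:y-y^*\in X_s\}$ and, given $M$,

$$
\mathcal C(R)=\{v\in\mathcal C_s:F_1(v)\le F_1(y^*)+M,\ |v-y^*|_0\le M,\ |v-y^*|_s\le MR\}.
$$

The *tame regular point condition* reads as follows.

**(H3)** There are $\delta,\rho,M>0$ and a compact convex set $Q\subset Y_s\times Z$ with $0\in Q$ such that the following holds for every $y\in y^*+X_{s+d}$ with $|y-y^*|_d\le\delta$. First,

$$
|G_1'(y)h|_s\le M(|h|_s+|y-y^*|_{s+d}|h|_0)\quad\text{for all }h\in X_s.\tag{3.1}
$$

Second, for all $(r,z)\in Y_{s+\ell}\times Z$ with $|r|_\ell\le\rho$ and $|z|_Z\le\rho$,

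$$
(r,z)\in\operatorname{cl}_{Y\times Z}\big(\mathcal M(y,\mathcal C(R))-Q\big),\quad\text{where }R=1+|r|_{s+\ell}+|y-y^*|_{s+d}.\tag{3.2}
$$

THEOREM 3.1. *Let $\sqrt s\ge\sqrt d+\sqrt\ell$, and let* (H2) *and* (H3) *hold at a local minimizer $y^*$ of* (P). *Then there exists $(\lambda_0,\mu_1,\mu_2)\in\{0,1\}\times Y_\ell^*\times Z^*$, with $(\lambda_0,\mu_1|_{Y_s},\mu_2)\ne0$, such that*

$$
\begin{cases}
\lambda_0\big(F_0'(y^*)(y-y^*)+F_1(y)-F_1(y^*)\big)+\langle\mu_1,G_1'(y^*)(y-y^*)\rangle\\
\qquad\qquad+\langle\mu_2,G_2(y)-G_2(y^*)\rangle\ge0\quad\text{for all }y\in\mathcal C_s,\\
\langle\mu_2,k\rangle\le0\ \text{ for all }k\in K,\qquad\langle\mu_2,G_2(y^*)\rangle=0.
\end{cases}\tag{3.3}
$$

*Moreover, $\lambda_0=1$ if $Q=\{0\}$, or if*

$$
\mathbb R^+\mathcal M(y^*,\mathcal C_s)\text{ is dense in }Y_s\times Z\text{ for the norm of }Y_\ell\times Z.\tag{3.4}
$$

*Proof. Step 1: Reformulation.* Consider the scales $E_a=X_a\times Z\times\mathbb R$ and $W_a=Y_a\times Z$. For $x=(h,z,\xi)\in E_0$ put

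$$
f(x)=F_0(y^*+h)-F_0(y^*)+\xi,\qquad g(x)=(G_1(y^*+h),z),
$$

and let

$$
\mathcal D=\{(h,z,\xi):y^*+h\in\mathcal C,\ G_2(y^*+h)\le z,\ F_1(y^*+h)-F_1(y^*)\le\xi\}.
$$

This set is closed and convex and contains $0$. By optimality of $y^*$,

$$
f(x)\ge0\quad\text{for all }x\in\mathcal D\text{ near }0\text{ with }g(x)=0.\tag{3.5}
$$

Write $A=g'(0)$, $\varphi=f'(0)$, and $\mathcal D_s=\mathcal D\cap E_s$. On the scale $V_a=E_a\times W_a$ define

$$
G(x,q)=g(x)-q,\qquad D=\{x\in\mathcal D:|x|_0\le M'\}\times Q.
$$

For large $M'$, and after adjusting $\delta$ and $M$, this pair satisfies (H1). Indeed, (2.3) follows from (3.1) and the local boundedness of $G_1'$. For (2.4), let $v,k,q$ give an approximation in (3.2) with error at most $1$. Then

$$
|G_2(v)-k|_Z\le\rho+1+\max_Q|q|_0.
$$

With the constant $M$ of (H3), the point $x=(v-y^*,G_2(v)-k,M)$ belongs to $\mathcal D_s$ and satisfies $|x|_0\le M'$ and $|(x,q)|_s\le M'R$. This gives (2.4).

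We now seek $\lambda_0\in\{0,1\}$ and a continuous linear functional $\mu$ on $(W_s,\|\cdot\|)$, not both zero, with

$$
\lambda_0\varphi(x)+\mu(Ax)\ge0\quad\text{for all }x\in\mathcal D_s.\tag{3.6}
$$

If the convex cone $\mathbb R^+A\mathcal D_s$ is not dense in $(W_s,\|\cdot\|)$, separation gives (3.6) with $\lambda_0=0$ and $\mu\ne0$.

*Step 2: The dense case.* Suppose that this cone is dense. On the compact set $Q$ the norms $|\cdot|_0$, $\|\cdot\|$, and $|\cdot|_s$ induce the same topology. Apply Lemma 2.4 with $P=Q$, and let $c_*$ be the constant of Theorem 2.1 for the resulting pair.

By density and a finite partition of unity there is $u\in C(Q;E_s)$, with values in the convex hull of finitely many points of $\mathbb R^+\mathcal D_s$, such that

$$
\|Au(q)+q\|\le\frac1{2c_*}\quad\text{for all }q\in Q.
$$

In particular, $u(Q)\subset L\mathcal D$ for some $L>0$.

Let $x\in\mathcal D_s$ and $\beta>2c_*\|Ax\|$. The function $h(q)=(x+\beta u(q),-\beta q)$ belongs to $C(Q;V_s)$, and

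$$
\sup_{q\in Q}\|G'(0)h(q)\|\le\|Ax\|+\frac\beta{2c_*}<\frac\beta{c_*}.
$$

For small $t>0$, Theorem 2.1 therefore gives a mapping $(v_t,\pi_t):Q\to D$, continuous for the norm of $V_0$, with

$$
g\big(t(x+\beta u(q)+\beta v_t(q))\big)=t\beta(\pi_t(q)-q)\quad\text{for all }q\in Q.
$$

By Schauder's theorem, $\pi_t:Q\to Q$ has a fixed point $q_t$. The point

$$
x_t=t(x+\beta u(q_t)+\beta v_t(q_t))
$$

satisfies $g(x_t)=0$ and $|x_t|_0=O(t)$. It lies in $\mathcal D$ as soon as $t(1+\beta L+\beta)\le1$. Thus (3.5) yields

$$
0\le f(x_t)\le t(\varphi(x)+c_2\beta)+o(t),\qquad c_2=|\varphi|\big(\max_Q|u|_0+M'\big).
$$

Divide by $t$, let $t\to0^+$, and then let $\beta$ decrease to $2c_*\|Ax\|$. With $c_3=2c_*c_2$, which does not depend on $x$, we obtain

$$
\varphi(x)+c_3\|Ax\|\ge0\quad\text{for all }x\in\mathbb R^+\mathcal D_s.
$$

It follows that

$$
\Psi(w)=\inf\{\varphi(x)+c_3\|Ax+w\|:x\in\mathbb R^+\mathcal D_s\}
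$$

is a sublinear functional on $W_s$ with $|\Psi(w)|\le c_3\|w\|$. The Hahn–Banach theorem gives a linear $\mu\le\Psi$. It is continuous, and $\mu(-Ax)\le\Psi(-Ax)\le\varphi(x)$ on $\mathcal D_s$. This is (3.6) with $\lambda_0=1$.

*Step 3: Regularity of the multiplier.* Let $w\in W_{s+\ell}$ with $|w|_\ell\le\rho$. By (2.4) at the origin there are $(x_n,q_n)\in D$, bounded in $V_s$, such that $Ax_n-q_n\to w$ in $W_0$. This sequence is bounded in $W_s$, so by (2.6) it also converges for $\|\cdot\|$. From (3.6),

$$
\mu(w)\ge-\lambda_0|\varphi|M'-\max_Q\mu=:-c_4.
$$

Applying this to $\pm w$ gives $|\mu(w)|\le(c_4/\rho)|w|_\ell$ on $W_{s+\ell}$. The bound extends to $w\in W_s$, because $S_\theta w\to w$ both in $W_\ell$ and for $\|\cdot\|$. Hence $\mu$ has an extension $(\mu_1,\mu_2)\in Y_\ell^*\times Z^*$.

*Step 4: Conclusion.* For $y\in\mathcal C_s$ and $k\in K$, insert

$$
x=(y-y^*,\ G_2(y)-k,\ F_1(y)-F_1(y^*))
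$$

into (3.6). The choice $k=G_2(y^*)$ gives the inequality in (3.3). The choice $y=y^*$ gives $\langle\mu_2,G_2(y^*)-k\rangle\ge0$ for all $k\in K$. Since $K$ is a cone containing $G_2(y^*)$, the last line of (3.3) follows.

Finally, suppose that $\lambda_0=0$, so that $\mu\ne0$. Then $Q\ne\{0\}$, since otherwise $c_4=0$ and $\mu=0$. Also $\mu\ge0$ on $\mathcal M(y^*,\mathcal C_s)$, which excludes (3.4). ∎

The case without loss is essentially known; see [BS, LY]. We record it to make the relation with [IK] explicit.

COROLLARY 3.1. *Let $X,Y,Z$ be Banach spaces, let* (H2) *hold at a local minimizer $y^*$, and let $G_1$ be $C^1$. Suppose that*

$$
0\in\operatorname{int}\big(\mathcal M(y^*,\mathcal C\cap\operatorname{dom}F_1)-Q\big)\tag{3.7}
$$

*for a compact convex set $Q\subset Y\times Z$ containing $0$. Then* (3.3) *holds for all $y\in\mathcal C\cap\operatorname{dom}F_1$ with a nontrivial $(\lambda_0,\mu_1,\mu_2)\in\{0,1\}\times Y^*\times Z^*$. Under* (1.1) *one can take $\lambda_0=1$.*

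*Proof.* Use constant scales, with $d=\ell=1$ and $s=4$, and the notation of Step 1. Let $B$ denote closed unit balls. The Robinson–Ursescu theorem [BS] states that if $T$ is a bounded linear operator between Banach spaces, $\mathcal A$ is closed and convex, $0\in\mathcal A$, and $0\in\operatorname{int}T\mathcal A$, then $0\in\operatorname{int}T(\mathcal A\cap B)$. Applied to $\mathcal D\times Q$, it gives $2\rho B\subset A(\mathcal D\cap B)-Q$ for some $\rho>0$.

For $x$ near $0$ it follows that

$$
2\rho B\subset g'(x)(\mathcal D\cap B)-Q+\rho B.
$$

Comparing support functions, we find $\rho B\subset\operatorname{cl}(g'(x)(\mathcal D\cap B)-Q)$. Thus (H3) holds and Theorem 3.1 applies. ∎

*Remark* 3.1. The choice $Q=\{0\}$ gives [IK, Theorem 3.3]. Taking for $Q$ a large ball in the finite-dimensional factors gives the nontrivial multipliers of [IK, Theorems 2.1, 3.1, 3.2]. The d-convexity used there implies convexity with respect to $K$ by the bipolar theorem. We understand $F_1$ in [IK] to be lower semicontinuous, as the application of Ekeland's principle there requires.

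## 4. Sharpness of the assumptions.

We show that the multiplier rule fails whenever (1.2) does. We take $s\ge\ell$, so that the pairing in (3.3) is defined.

THEOREM 4.1. *Let $d,\ell>0$ and $\ell\le s<(\sqrt d+\sqrt\ell)^2$. There are scales of Hilbert spaces, $F_0\in X^*$, and $G_1\in C^1(X,Y)$ with the following properties. For $F_1=0$, $Z=\{0\}$, and $\mathcal C=X$, the point $y^*=0$ solves* (P) *and satisfies* (H2) *and* (H3) *with $Q=\{0\}$, but* (3.3) *holds only for $(\lambda_0,\mu_1)=0$.*

*Proof. Construction.* Let $\bar s=\max(s,d)$. Choose $0<d'<d$ and $0<\ell''<\ell'<\ell$ with $\sqrt{\bar s}<\sqrt{d'}+\sqrt{\ell''}$, and put $\nu=\ell-\ell'$. Define

$$
\alpha_1=\bar s+1,\qquad p_i=\max(1,\alpha_i/d'),\qquad\alpha_{i+1}=\bar s-\ell''-\frac{\bar s-\alpha_i}{p_i}.
$$

If $\alpha_i\le d'$, then $\alpha_i-\alpha_{i+1}=\ell''$. Otherwise

$$
\alpha_i-\alpha_{i+1}=\alpha_i+\frac{\bar sd'}{\alpha_i}-\bar s-d'+\ell''\ge\ell''-(\sqrt{\bar s}-\sqrt{d'})^2>0.
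$$

Hence $\alpha_L\le0$ for some $L$.

For $n\ge1$ let $\theta_{n,0}=1$, $\theta_{n,1}=2^n$, and $\theta_{n,i+1}=\theta_{n,i}^{p_i}$ for $1\le i<L$. Let $Y_a$ consist of the arrays $x=(x_{n,i})_{n\ge1,\,1\le i\le L}$ with

$$
|x|_a^2=\sum_{n,i}\theta_{n,i}^{2a}x_{n,i}^2<\infty,
$$

and let $X_a$ be the Hilbert sum $\mathbb R\oplus Y_a$. The operator $S_\theta$ deletes the coordinates with $\theta_{n,i}>\theta$. For $y=(t,x)$ we set $x_{n,0}=t$, and from now on we omit the index $n$. With

$$
\varepsilon_i=(\theta_{i-1}/\theta_i)^{\bar s},\qquad\zeta_i=\varepsilon_i\theta_i^{-d},\qquad\psi_i(\xi)=\theta_i^{-\ell'}\xi+\zeta_i\operatorname{arsinh}(\xi/\zeta_i),
$$

define

$$
F_0(y)=t,\qquad G_1(y)_i=\theta_i^{-\nu}\big(\psi_i(x_i)-\varepsilon_ix_{i-1}\big).
$$

*The hypotheses.* We have

$$
0<\psi_i'\le2,\qquad\frac1{\psi_i'(\xi)}\le\min\Big(\theta_i^{\ell'},\,1+\frac{|\xi|}{\zeta_i}\Big),\qquad\theta_i^a\varepsilon_i\le\theta_{i-1}^a\quad(0\le a\le\bar s).
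$$

The $n$th block of $G_1$ is smooth and vanishes at $0$. For $a\le\bar s$, its derivative has norm at most $3\cdot2^{-n\nu}$ in $\mathcal L(X_a,Y_a)$. Summing over $n$ shows that $G_1\in C^1(X_a,Y_a)$ with bounded derivative. This gives (H2) and (3.1).

Let $y\in X_{s+d}$ with $|y|_d\le1$, and let $r\in Y_{s+\ell}$. The equation $G_1'(y)h=r$ is solved by

$$
h_0=0,\qquad h_i=\frac{\theta_i^\nu r_i+\varepsilon_ih_{i-1}}{\psi_i'(x_i)},
$$

and

$$
|h_i|\le\theta_i^\ell|r_i|+(\varepsilon_i+\theta_i^d|x_i|)|h_{i-1}|.
$$

The coefficient of $|h_{i-1}|$ is at most $2$ and $L$ is fixed, so $|h|_0\le c|r|_\ell$. Multiplication by $\theta_i^s$ gives

$$
\theta_i^s|h_i|\le\theta_i^{s+\ell}|r_i|+\theta_{i-1}^s|h_{i-1}|+\theta_i^{s+d}|x_i|\,|h|_0.
$$

Hence $|h|_s\le c(|r|_{s+\ell}+|y|_{s+d}|r|_\ell)$, and (3.2) holds with $Q=\{0\}$.

*The feasible set.* Let $(t,x)\in X$ and $G_1(t,x)=0$. If $t=0$, then $x=0$. Otherwise we may assume $t>0$, since $G_1$ is odd. Then $0<x_i<1$ for $1\le i\le L$ and all large $n$. We claim that

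$$
x_i\ge\theta_i^{-\alpha_i}\quad\text{for }1\le i\le L\text{ and all large }n.\tag{4.1}
$$

For $i=1$ this follows from $2x_1\ge\psi_1(x_1)=\theta_1^{-\bar s}t$. Suppose that it holds for $i$. The next equation reads

$$
x_{i+1}=\theta_{i+1}^{\ell'}\varepsilon_{i+1}\big(x_i-\theta_{i+1}^{-d}\operatorname{arsinh}(x_{i+1}/\zeta_{i+1})\big).
$$

The arsinh term is $O(n)$, whereas $x_i\ge\theta_i^{-\alpha_i}\ge\theta_{i+1}^{-d'}$ and $\theta_{i+1}\ge2^n$. The bracket is therefore at least $x_i/2$ for large $n$, and

$$
x_{i+1}\ge\tfrac12\theta_{i+1}^{\ell'}\varepsilon_{i+1}\theta_i^{-\alpha_i}=\tfrac12\theta_{i+1}^{\ell'-\ell''}\theta_{i+1}^{-\alpha_{i+1}}\ge\theta_{i+1}^{-\alpha_{i+1}}.
$$

This proves (4.1). For $i=L$ it gives $x_L\ge1$, a contradiction. Thus $0$ is the only feasible point.

*The multipliers.* Condition (3.3) means that $\lambda_0h_0+\langle\mu_1,G_1'(0)h\rangle=0$ for all $h\in X_s$. For $h_0=0$, the blocks of $G_1'(0)$ are invertible triangular matrices. Hence $\mu_1$ vanishes on all finitely supported arrays, and $\mu_1=0$ by density. Then $\lambda_0=0$. ∎

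*Remark* 4.1. Condition (3.2) cannot be imposed at $y^*$ alone, however large $s$ is. In the example $\psi_i'(0)\ge1$, so at $y=0$ we have $|h|_a\le c|r|_{a+\nu}$ for $0\le a\le s$. Given any $s$, the construction can be carried out with $\ell=s$ and with $\nu$ arbitrarily small. The loss at $y^*$ is then only $\nu$, and there is no nontrivial multiplier in $\mathbb R\times Y_a^*$ for any $a\le s$.

*Remark* 4.2. The space $Y_\ell^*$ cannot be made smaller. Let $X_a=Y_a$ be the weighted $\ell^2$ spaces with weights $2^{na}$, and let $G_1(x)=(2^{-n\ell}x_n)$. This is an isometry of $X_a$ onto $Y_{a+\ell}$, so (H3) holds with $Q=\{0\}$. Any given $\mu\in Y_\ell^*$ is the unique normal multiplier for the cost $F_0(x)=-\langle\mu,G_1(x)\rangle$.

## 5. $L^1$-control of the inviscid Burgers equation.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Sigma=[0,T]\times\mathbb T$. For $y=(w,u)\in C^1(\Sigma)\times C(\Sigma)$ consider

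$$
\begin{cases}
\min\ \frac12\int_\Sigma|w-w_d|^2+\beta\int_\Sigma|u|\\
\text{subject to } w_t+ww_x=u,\quad w(0)=w_0,\quad w(T)=w_T,\\
\phantom{\text{subject to }}|u(t,x)|\le b(x),\quad w\le\psi\ \text{ on }\Sigma.
\end{cases}\tag{5.1}
$$

Here $\beta>0$, the data are continuous, and $b\ge0$. The control acts only where $b>0$.

We take $d=\ell=1$ and $s=4$, which is the case of equality in (1.2), and

$$
X_a=C^{a+1}(\Sigma)\times C^a(\Sigma),\qquad Y_a=C^a(\Sigma)\times C^a(\mathbb T)^2,\qquad Z=C(\Sigma).
$$

Let $F_0$ and $F_1$ be the two terms of the cost, $K=\{z\le0\}$, $\mathcal C=\{|u|\le b\}$, and

$$
G_1(y)=(w_t+ww_x-u,\ w(0)-w_0,\ w(T)-w_T),\qquad G_2(y)=w-\psi.
$$

The characteristics of $w$ are given by $\xi_t=w(t,\xi)$, $\xi(0,x)=x$. We write $\Xi(t,x)=(t,\xi(t,x))$ and $J=\xi_x>0$.

THEOREM 5.1. *Let $y^*=(w^*,u^*)$ be a local solution of* (5.1) *with $w^*\in C^6(\Sigma)$, and suppose that every characteristic of $w^*$ meets $\{b>0\}$. Then there exist $\lambda_0\in\{0,1\}$, $\pi\in C^1(\Sigma)^*$, $\pi_0,\pi_T\in C^1(\mathbb T)^*$, and a measure $m\ge0$ supported in $\{w^*=\psi\}$, not all zero, such that*

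$$
\lambda_0\int_\Sigma(w^*-w_d)h+\langle\pi,h_t+(w^*h)_x\rangle+\langle\pi_0,h(0)\rangle+\langle\pi_T,h(T)\rangle+\int_\Sigma h\,dm=0,
$$

$$
\lambda_0\beta\int_\Sigma(|u|-|u^*|)\ge\langle\pi,u-u^*\rangle
$$

*for all $h\in C^5(\Sigma)$ and all $u\in C^4(\Sigma)$ with $|u|\le b$. We have $\lambda_0=1$ if some $\bar y=(\bar w,\bar u)\in\mathcal C\cap X_4$ satisfies $G_1'(y^*)(\bar y-y^*)=0$, $\bar w<\psi$, and $|\bar u|<b$ wherever $b>0$.*

*Proof.* Hypothesis (H2) is clear, the state equation gives $u^*\in C^5(\Sigma)$, and

$$
G_1'(y)(h,e)=(h_t+(wh)_x-e,\ h(0),\ h(T)).
$$

We use the standard estimates [Ham, Ho]

$$
|fg|_{C^j}\le c(|f|_{C^j}|g|_{C^0}+|f|_{C^0}|g|_{C^j}),
$$

$$
|f\circ\Xi|_{C^j}\le c(|f|_{C^j}+|f|_{C^1}|\Xi|_{C^j}),\qquad|\Xi^{-1}|_{C^j}\le c(1+|\Xi|_{C^j}).
$$

The last two hold for $j\ge1$ and for diffeomorphisms that are bounded in $C^1$ together with their inverses. The product estimate gives (3.1).

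Let $y\in y^*+X_5$ with $|y-y^*|_1\le\delta$, so that $w$ is bounded in $C^2$. Gronwall's lemma and the composition estimate show that $\Xi$ is bounded in $C^2$, that $J$ is bounded away from $0$, and that $|\Xi|_{C^6}\le c(1+|w|_{C^6})$. By compactness there is a smooth $\chi\ge0$ on $\mathbb T$, supported in $\{b>0\}$, such that

$$
I(x)=\int_0^T\chi(\xi(t,x))\,dt
$$

is bounded away from $0$ for $w=w^*$. For small $\delta$ this holds uniformly in $y$.

Given $\mathbf r=(r,r_0,r_T)\in Y_5$, define $\phi$, $e$, and $h$ by

$$
\phi=\frac1I\Big(J(T)\,r_T\circ\xi(T)-r_0-\int_0^TJ\,(r\circ\Xi)\,dt\Big),
$$

$$
J\,(e\circ\Xi)=\chi(\xi)\phi,\qquad J\,(h\circ\Xi)=r_0+\int_0^tJ\,\big((r+e)\circ\Xi\big)\,d\tau.
$$

The identity

$$
\partial_t\big(J\,(h\circ\Xi)\big)=J\,\big((h_t+(wh)_x)\circ\Xi\big)\tag{5.2}
$$

shows that $G_1'(y)(h,e)=\mathbf r$. The function $e$ vanishes outside $[0,T]\times\operatorname{supp}\chi$, and the estimates above give

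$$
|h|_{C^1}+|e|_{C^1}\le c|\mathbf r|_1,\qquad|h|_{C^5}+|e|_{C^5}\le c\big(|\mathbf r|_5+|w|_{C^6}|\mathbf r|_1\big).
$$

Let $|\mathbf r|_1\le\rho$ and $|z|_Z\le\rho$, with $\rho$ small. Then $v=(w^*+h,e)\in\mathcal C$ and $k=G_2(v)-z-1\in K$. Moreover,

$$
\big(G_1'(y)(v-y^*),\,G_2(v)-k\big)=(\mathbf r,z)+q_0,\qquad q_0=((u^*,0,0),1).
$$

Since $|w|_{C^6}\le|w^*|_{C^6}+|y-y^*|_5$, condition (3.2) holds with the segment $Q=[0,q_0]$. Theorem 3.1 gives the optimality system, with $\mu_1=(\pi,\pi_0,\pi_T)$ and $\mu_2=m$.

If $\bar y$ exists, take $y=y^*$ and $v=\bar y+(h,e)$. This shows that $\mathcal M(y^*,\mathcal C_s)$ contains all $(\mathbf r,z)\in Y_5\times Z$ with small $|\mathbf r|_1$ and $|z|_Z$. Hence (3.4) holds. ∎

*Remark* 5.1. Suppose that $b$ vanishes on an interval. Choose a closed rectangle $[t_1,t_2]\times H$ with nonempty interior which the flow of $w^*$ maps into $\{b=0\}$. The operator

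$$
r\mapsto\int_{t_1}^{t_2}J\,(r\circ\Xi)\,dt
$$

maps $C(\Sigma)$ onto $C(H)$. By (5.2), it sends the first component of every element of $\mathcal M(y^*,\mathcal C)$ into $C^1(H)$, which is contained in a countable union of compact subsets of $C(H)$. By the open mapping theorem and Baire's theorem, (3.7) fails for every compact $Q$. In particular, (1.1) fails for (5.1), while Theorem 3.1 applies.
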